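\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}

\newcommand{\rone}{\mathbb{R}}
\newcommand{\pp}{\mathsf{P}}
\newcommand{\ee}{\mathsf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{o_{\pp}(1)}

\title{\textbf{A short proof of the joint Wilks theorem for likelihood ratios from overlapping samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dolera and Bulgarelli found the joint limiting distribution of likelihood ratios computed on overlapping groups of samples. This paper derives their theorem, together with the joint asymptotic normality of the estimators, from one completion of a square and the classical limit theorems for i.i.d.\ sums. Consistency of the maximizers, which the original proof uses, is made an explicit hypothesis. An example shows that the statement is false without it.
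\end{abstract}

\section{Introduction and main results} \label{sect:intro}

The likelihood ratio test of Neyman and Pearson \cite{NeyPea} is usually calibrated by the theorem of Wilks \cite{wilks}: in a regular model, under a null hypothesis imposing $r$ constraints, minus twice the logarithm of the ratio is asymptotically $\chi^2_r$. When the test is repeated on a moving time window, successive ratios share data, and their joint law is needed. Motivated by the search for $\gamma$-ray flares with the AGILE satellite, Dolera and Bulgarelli \cite{DB} determined the limit of this law. The purpose of the present paper is to give a simpler proof of their result.

The setting is as follows. Let $\{f(\cdot\,|\,\theta)\}_{\theta\in\Theta}$ be probability densities with respect to a measure $\nu$, where $\Theta\subset\rone^d$ is open. For a fixed $r\in\{1,\dots,d\}$, the null hypothesis is
\[
\Theta_0:=\Theta\cap V_0,\qquad V_0:=\{t\in\rone^d : t_1=\dots=t_r=0\}.
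\]
There are $P$ samples $(X^{(p)}_1,\dots,X^{(p)}_{n_p})$, $p=1,\dots,P$, and all the observations are independent copies of a random variable $X$ with density $f(\cdot\,|\,\theta_0)$. Given $G\in\{1,\dots,P\}$, put $M:=P-G+1$. For $i=1,\dots,M$, the $i$-th group pools the samples with labels in $J_i:=\{i,\dots,i+G-1\}$. Its size is $N_i:=\sum_{p\in J_i}n_p$, and its log-likelihood $\ell_i$ and likelihood ratio $\lambda_i$ are given by
\begin{equation}\label{eq:ratio}
\ell_i(\theta):=\sum_{p\in J_i}\sum_{k=1}^{n_p}\log\frac{f(X^{(p)}_k\,|\,\theta)}{f(X^{(p)}_k\,|\,\theta_0)},
\qquad
-2\log\lambda_i=2\sup_{\Theta}\ell_i-2\sup_{\Theta_0}\ell_i .
\end{equation}
All limits are taken as $n_1,\dots,n_P\to\infty$ in such a way that
\[
\rho_{i,j}:=\lim\frac{1}{\sqrt{N_iN_j}}\sum_{p\in J_i\cap J_j}n_p
\]
exists for all $i,j$. Thus $\rho_{i,i}=1$, and $\rho_{i,j}=0$ when $|i-j|\ge G$. The following regularity conditions, all imposed in \cite{DB}, are assumed throughout.
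\begin{enumerate}
\item[i)] \emph{For every $x$, the function $\theta\mapsto f(x\,|\,\theta)$ is positive and of class $C^2$.}
\item[ii)] \emph{The identity $\int f(x\,|\,\theta)\,\nu(\mathrm{d}x)=1$ may be differentiated twice under the integral sign.}
\item[iii)] \emph{For $\theta$ in a neighborhood of $\theta_0$, the entries of $H(x;\theta):=\nabla^2_\theta\log f(x\,|\,\theta)$ are bounded in absolute value by a function $K_0(x)$ with $\ee K_0(X)<\infty$.}
\item[iv)] \emph{The information matrix $I(\theta_0):=-\ee H(X;\theta_0)$ is positive definite.}
\end{enumerate}
Positivity is implicit in \cite{DB}, where $\log f$ is differentiated. That paper also assumes identifiability, which is not needed here.

One further point requires care. In \cite{DB} the maximum likelihood estimators (MLE's) are assumed to exist, and their consistency is then quoted from the proof of Theorem 18 in \cite{ferg}. That theorem supplies a consistent \emph{root} of the likelihood equation, which need not be a global maximizer. The property actually used will therefore be stated explicitly, in a weak form, for $S=\Theta$ or $S=\Theta_0$.
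\begin{enumerate}
\item[(C)] \emph{For each $i$ there is a random point $\hat\theta^S_i\in S$ such that $\hat\theta^S_i\to\theta_0$ in probability and $\sup_S\ell_i=\ell_i(\hat\theta^S_i)+\op$.}
\end{enumerate}
Here $\op$ denotes a term that tends to zero in probability. Any consistent MLE over $S$ fulfills (C), but the supremum is not required to be attained. The first result of \cite{DB} concerns the estimators.

\begin{thm}\label{thm:mle}
Let \textup{(C)} hold for $S=\Theta$. Then $\big(\sqrt{N_i}\,(\hat\theta^\Theta_i-\theta_0)\big)_{i=1,\dots,M}$ converges in law to a centered Gaussian vector in $\rone^{Md}$ whose covariance matrix has $(i,j)$-th block $\rho_{i,j}I(\theta_0)^{-1}$.
\end{thm}

The main result concerns the ratios.

\begin{thm}\label{thm:wilks}
Let $\theta_0\in\Theta_0$, and let \textup{(C)} hold for $S=\Theta$ and $S=\Theta_0$. Then
\[
(-2\log\lambda_1,\dots,-2\log\lambda_M)\ \longrightarrow\
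\Big(\sum_{h=1}^r\xi_{h;1}^2,\ \dots,\ \sum_{h=1}^r\xi_{h;M}^2\Big)
\]
in law, where the $\xi_{h;i}$ are centered and jointly Gaussian, and $\mathsf{Cov}(\xi_{h;i},\xi_{l;j})$ equals $\rho_{i,j}$ if $h=l$ and $0$ otherwise.
\end{thm}

The last statement explains the presence of (C), and plays no part in the proof of the first two. It shows that the wording of \cite{DB} needs a correction if ``MLE'' means global maximizer, and none if it means consistent root. A \emph{consistent root on $S$} is a random point of $S$ that converges in probability to $\theta_0$ and, with probability tending to one, is stationary for the restriction of $\ell_i$ to $S$.

\begin{thm}\label{thm:sharp}
Let $\theta_0\in\Theta_0$, and do not assume \textup{(C)}.
\begin{enumerate}
\item[\textup{(a)}] Consistent roots on $\Theta$ and on $\Theta_0$ exist. The conclusions of Theorems \ref{thm:mle} and \ref{thm:wilks} hold for any such roots, with the suprema in \eqref{eq:ratio} replaced by the values of $\ell_i$ at the roots.
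\item[\textup{(b)}] If $r=d$, the conclusion of Theorem \ref{thm:wilks} implies \textup{(C)} for both sets.
\item[\textup{(c)}] There is an identifiable model, satisfying \textup{i)--iv)} at every parameter value, in which both MLE's exist for every sample and the conclusion of Theorem \ref{thm:wilks} fails.
\end{enumerate}
\end{thm}

The proof in \cite{DB} follows \cite{ferg}. It linearizes the likelihood equation, expands a joint characteristic function, expands the score at the restricted estimator, and simplifies the resulting quadratic form by means of partitioned matrices. The later paper \cite{DFBA}, which allows curved hypotheses and non-convergent overlaps, relies on the same matrix algebra. Another route goes back to Chernoff \cite{chernoff}, to whom the geometric reading of the limit is due; see also Theorem 16.7 in \cite{vdv}. It first proves that the estimators converge at rate $N_i^{-1/2}$, and then passes to the limit in a local maximization problem.

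None of these steps occurs below. One Taylor inequality is evaluated at two points, and this treats the numerator of the ratio, its denominator and the estimator at once. The ideas behind it have precedents. Comparing an estimator with the maximizer of a quadratic approximation, and completing the square, is the method of Pollard \cite[Section VII.1]{pollard}, who applies it after establishing the rate. The closest work is that of Spokoiny \cite[Section 3]{spok}, who obtains finite-sample Wilks expansions by enclosing the log-likelihood between two quadratics of different curvature. His bounds carry additive random errors, which are controlled by exponential moments and chaining. The simplification here is that, under iii), such an enclosure holds on a fixed ball with no additive error, by the weak law of large numbers. Finally, the example in Theorem \ref{thm:sharp}(c) adapts the self-intersecting Gaussian model of Drton \cite[Example 1.1]{drton}.

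\section{Proofs} \label{sect:proofs}

All the proofs use the same coordinates. By the Gram--Schmidt process, choose a matrix $T$ whose columns are orthonormal for the scalar product $u^{\top}I(\theta_0)v$ and whose last $d-r$ columns span $V_0$. Then $TT^{\top}=I(\theta_0)^{-1}$. The substitution $\theta=\theta_0+Tt$ preserves the hypotheses, the likelihood ratios and, when $\theta_0\in\Theta_0$, the equations defining $\Theta_0$. It is therefore enough to consider the case
\[
\theta_0=0,\qquad I(\theta_0)=\Id .
\]
Let $\Psi(x):=\nabla_\theta\log f(x\,|\,0)$. Since $H=\nabla^2_\theta f/f-\Psi\Psi^{\top}$ at $\theta=0$, condition ii) shows that $\Psi(X)$ has mean zero and covariance $\Id$. Hence the normalized scores
\[
Z_i=(Z_{1;i},\dots,Z_{d;i}):=N_i^{-1/2}\,\nabla\ell_i(0)
\]
satisfy $\ee|Z_i|^2=d$, and so are bounded in probability.

\subsection{Proof of Theorems \ref{thm:mle} and \ref{thm:wilks}} \label{sect:proof12}

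\emph{The Taylor inequality.} Fix a group, drop its index $i$, and call its observations $X_1,\dots,X_N$. Fix $c\in(0,1)$. With $\|\cdot\|$ the operator norm, put $w_\delta(x):=\sup_{|\theta|\le\delta}\|H(x;\theta)-H(x;0)\|$. By i), iii) and dominated convergence, there is $\delta>0$ such that $\{|\theta|\le\delta\}\subset\Theta$ and $\ee w_\delta(X)<1-c$. By the weak law of large numbers, with probability tending to one,
\begin{equation}\label{eq:hessian}
\sup_{|\theta|\le\delta}\Big\|\frac{\nabla^2\ell(\theta)}{N}+\Id\Big\|
\le\Big\|\frac1N\sum_{k=1}^N H(X_k;0)+\Id\Big\|+\frac1N\sum_{k=1}^N w_\delta(X_k)\le 1-c .
\end{equation}
On this event, since $\ell(0)=0$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Big|\,2\ell(u/\sqrt N)-2u\cdot Z+|u|^2\Big|\le(1-c)|u|^2
\qquad\text{for all }|u|\le\delta\sqrt N .
\end{equation}

\medskip\noindent
\emph{Completing the square.} Let $V$ be $\rone^d$ or $V_0$, and suppose that (C) holds for $S=\Theta\cap V$. Let $Y$ be the orthogonal projection of $Z$ on $V$, and put $\hat u:=\sqrt N\,\hat\theta^S$. Both $Y$ and $\hat u$ lie in $V$ and, with probability tending to one, have norm at most $\delta\sqrt N$. Since $u\cdot Z=u\cdot Y$ for $u\in V$, inequality \eqref{eq:taylor} at these two points yields
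\begin{equation}\label{eq:square}
\begin{split}
c|Y|^2\le 2\ell(Y/\sqrt N)\le 2\sup_S\ell&\le 2\hat u\cdot Y-c|\hat u|^2+\op\\
&=\frac{|Y|^2}{c}-c\,\Big|\hat u-\frac Yc\Big|^2+\op .
\end{split}
\end{equation}
Thus both $\big|2\sup_S\ell-|Y|^2\big|$ and $c|\hat u-Y/c|^2$ are at most $(c^{-1}-c)|Y|^2+\op$. As $Y$ is bounded in probability and $c$ is arbitrarily close to $1$,
\[
2\sup_S\ell=|Y|^2+\op,\qquad \hat u=Y+\op .
\]
For Theorem \ref{thm:mle}, take $V=\rone^d$ in the second relation. For Theorem \ref{thm:wilks}, take $V=\rone^d$ and $V=V_0$ in the first and subtract. This gives, respectively,
\begin{equation}\label{eq:expansion}
\sqrt{N_i}\,\hat\theta^\Theta_i=Z_i+\op,\qquad
-2\log\lambda_i=\sum_{h=1}^r Z_{h;i}^2+\op .
\end{equation}

\medskip\noindent
\emph{The joint law.} Put $a_{i,p}:=\sqrt{n_p/N_i}$ if $p\in J_i$, and $a_{i,p}:=0$ otherwise. Then
\[
Z_i=\sum_{p=1}^P a_{i,p}U_p,\qquad U_p:=\frac1{\sqrt{n_p}}\sum_{k=1}^{n_p}\Psi(X^{(p)}_k).
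\]
The $U_p$ are independent, so by the central limit theorem they converge jointly to independent standard Gaussian vectors. Every subsequence has a further subsequence along which all the numbers $a_{i,p}\in[0,1]$ converge. Along it, $(Z_1,\dots,Z_M)$ converges in law to a centered Gaussian vector with covariance blocks $\lim\sum_p a_{i,p}a_{j,p}\,\Id=\rho_{i,j}\,\Id$. This law does not depend on the subsequence, so the whole sequence converges to it. Both theorems now follow from \eqref{eq:expansion}, by the continuous mapping theorem and Slutsky's lemma. \qed

\subsection{Proof of Theorem \ref{thm:sharp}} \label{sect:proof3}

The group index is again omitted. Note that \eqref{eq:hessian} and \eqref{eq:taylor} were obtained without (C).

\medskip\noindent
(a) Take $c=1/2$, and let $B:=\{|\theta|<\delta\}$ for the corresponding $\delta$. With probability tending to one, \eqref{eq:hessian} holds and $4|Z|<\delta\sqrt N$. On this event $\ell$ is strictly concave on $\overline B$, and \eqref{eq:taylor} gives $\ell(\theta)<0=\ell(0)$ for $4|Z|/\sqrt N<|\theta|\le\delta$. Hence, for $V=\rone^d$ or $V_0$, the maximizer of $\ell$ on $\overline B\cap V$ has norm at most $4|Z|/\sqrt N$, and it is the only stationary point of the restriction of $\ell$ to $B\cap V$. It is therefore a consistent root, and any other consistent root equals it with probability tending to one. In particular, (C) holds for the model with parameter space $B$, and it suffices to apply Theorems \ref{thm:mle} and \ref{thm:wilks} to that model.

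\medskip\noindent
(b) Here $\Theta_0=\{0\}$, for which (C) is trivial. Put $\tilde\theta:=Z/\sqrt N$ if this point lies in $\Theta$, and $\tilde\theta:=0$ otherwise. Then $\tilde\theta\to0$ in probability, and \eqref{eq:taylor}, with $c$ arbitrarily close to $1$, gives $L':=2\ell(\tilde\theta)=|Z|^2+\op$. So $L'$ converges in law to $\chi^2_d$. By assumption the same is true of $L:=2\sup_\Theta\ell\ge L'$. The nonnegative variable $\arctan L-\arctan L'$ therefore has mean tending to zero, and so tends to zero in probability. Since $L$ and $L'$ are bounded in probability, $L-L'=\op$. Thus $\tilde\theta$ fulfills (C) for $S=\Theta$.

\medskip\noindent
(c) In this part the information is not normalized. Take $d=r=1$, $\Theta=(-\pi,\pi)$ and $\theta_0=0$. Let $f(\cdot\,|\,\theta)$ be the Gaussian density on $\rone^2$ with identity covariance and mean
\[
\mu(\theta):=(\sin\theta,\ \sin\theta\cos\theta),
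\]
which traces a figure eight. Conditions i)--iii) hold because $\mu$, $\mu'$ and $\mu''$ are continuous and bounded. The information $|\mu'(\theta)|^2=\cos^2\theta+\cos^22\theta$ never vanishes. The model is identifiable: on $\Theta$, $\sin\theta$ vanishes only at $0$, and elsewhere $\mu(\theta)$ determines both $\sin\theta$ and $\cos\theta$. Moreover, $\mu(\Theta)=\mu(\rone)$ is compact, so it contains a point nearest to the sample mean $\overline X$. Hence the MLE over $\Theta$ always exists, as does the MLE over $\Theta_0=\{0\}$.

The vector $W:=\sqrt N\,\overline X$ is standard Gaussian for every $N$, and
\[
-2\log\lambda=g_N(W),\qquad
g_N(w):=\sup_{t\in\rone}\big\{2\sqrt N\,w\cdot\mu(t)-N|\mu(t)|^2\big\}.
\]
For each real $s$, one has $\sqrt N\mu(s/\sqrt N)\to(s,s)$ and $\sqrt N\mu(\pi-s/\sqrt N)\to(s,-s)$. Choosing $s=(w_1+w_2)/2$ in the first case and $s=(w_1-w_2)/2$ in the second gives
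\[
\liminf_{N\to\infty} g_N(w)\ge\max\Big\{\frac{(w_1+w_2)^2}{2},\ \frac{(w_1-w_2)^2}{2}\Big\}.
\]
Under the standard Gaussian law, the two entries on the right are independent $\chi^2_1$ variables. If $F$ is their distribution function, Fatou's lemma yields
\[
\liminf_{N\to\infty}\pp[-2\log\lambda>z]\ge1-F(z)^2>1-F(z)\qquad(z>0).
\]
Thus not even a single component of the vector in Theorem \ref{thm:wilks} has the stated limit. \qed

\end{document}
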